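\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,algorithm,enumitem}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{K2C}}

\title{Asymptotically Optimal Merging of Algorithms\\ for Interactive Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for bandits and reinforcement learning have small regret on different instances, and some fail altogether when their modelling assumptions are wrong. We ask whether such algorithms can be merged as black boxes, with no model of the environment, and what this costs in the constant in front of $\ln n$. We determine the cost exactly. It is the value of a covering linear program in which each base algorithm is charged its own regret constant and is credited according to its guaranteed regret exponent. One simple procedure attains this value on every instance with a positive gap, for arbitrary decision and observation spaces, and a matching lower bound holds. In particular, algorithms with polylogarithmic regret can be merged into one that has the smallest of their constants on every such instance. Tolerating $b$ failures among $J$ equally good algorithms costs a factor of exactly $J/(J-b)$. As an application, we prove that instance-optimal algorithms exist in two general settings, with no regularity conditions on the likelihoods. Without a gap, merging is impossible: on a Lipschitz problem, two algorithms with logarithmic regret cannot both be matched within any constant factor.
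\end{abstract}

\section{Introduction}

Many algorithms for bandits and reinforcement learning (RL) have regret $c\ln n$ after $n$ rounds, where $c$ depends on the algorithm and on the instance. Since Lai and Robbins \cite{lr}, the standard way to make $c$ small has been to fix a class of models, derive a lower bound, and design an algorithm that tracks it. Dong and Ma \cite{dm} follow this route for general interactive decision making with finitely many decisions, under three regularity conditions on the likelihoods. They point out that the existence of a best algorithm is not obvious, because every algorithm might be a specialist that beats the others on its own set of instances.

Their algorithm is built from the model class and makes no use of the specialists. This leaves a more basic question. \emph{Given several algorithms and nothing else, can their specialties be merged? What is the price if some of them are unreliable?} The difficulty is one of scale. Regrets of $\ln n$ and $2\ln n$ differ by far less than the $\sqrt n$ noise in the total reward. Moreover, an algorithm with linear regret can be followed only with probability about $1/n$.

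We answer both questions. Suppose we are promised that the regret of the $j$-th base algorithm is at most about $n^{1-\rho_j}$, for some unknown vector $\rho$ in a known finite set $P$. Let $c_j$ be its regret constant on the true instance, which is unknown and may be infinite. Then the constant of the best merged algorithm is
\[
V_P(c)=\min\bigl\{\ip{\lambda}{c}:\ \lambda\ge 0,\ \ip{\lambda}{\rho}\ge 1\text{ for all }\rho\in P\bigr\}.
\]
Our algorithm attains this value on every instance with a positive gap (Theorem~\ref{thm:upper}), and no smaller value can be guaranteed (Theorem~\ref{thm:lower}). The gap condition holds automatically when there are finitely many decisions, as in episodic tabular RL.

The algorithm has three steps. It first estimates the regret of each base algorithm at a very short horizon $k$. It then makes about $\lambda_j\ln n/\ln k$ independent short runs of algorithm $j$, and each run nominates one of the decisions it played. Finally, it holds a knockout tournament among the nominees and commits to the winner. In the tournament the error probabilities of the runs multiply, while their regrets only add.

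Merging also explains why instance-optimal algorithms exist. We deduce their existence for every countable class of instances with gaps and, among uniformly consistent algorithms, for every separable class with a common gap (Theorem~\ref{thm:exist}). The decision space may be infinite, optimal decisions may be tied, and the proof never computes a likelihood. Finally, we show that without a gap the specialists imagined in \cite{dm} do occur (Theorem~\ref{thm:nogap}).

\subsection{Additional Related Works}

\paragraph{Instance-optimal algorithms.}
Algorithms that attain the optimal constant for general model classes go back to \cite{ata,gl}; see also \cite{cmp,dm}, and \cite{wf} for finite-time bounds. They require an explicit class and regularity assumptions. Some assumption is needed: \cite[Appendix C]{ev} gives a two-armed class on which no algorithm attains the lower bound at all instances simultaneously. Merging therefore does not follow from the existence of an optimal algorithm. Theorem~\ref{thm:upper} applies to such classes as well.

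\paragraph{Combining bandit algorithms.}
Corralling \cite{corral} and its stochastic variants \cite{pac,bcl,cdp} compete with the best base algorithm, with a general overhead that is polynomial in $n$. In the worst case an overhead of about $\sqrt n$ is unavoidable, even if the best base has logarithmic regret \cite{pac}. Arora, Marinov and Mohri \cite{amm} obtain polylogarithmic overhead when only one base has access to the best arm; see also \cite{cdp}. To our knowledge, none of these methods retains the leading constant when several bases converge to optimal decisions. Our setting differs in two ways. We fix the instance and let $n\to\infty$, and the merged algorithm may replay a decision that a base has played.

\paragraph{Techniques.}
Returning a uniformly chosen past decision is the standard passage from cumulative to simple regret \cite{bms}. Independent copies of a base algorithm are used to boost confidence in \cite{amm}, and restarts are classical for Las Vegas algorithms \cite{lsz}. Tournaments with longer matches in later rounds come from noisy maximum finding \cite{frpu}. Our diagonal arguments are in the spirit of \cite{cover,dp}.

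\section{Setup and Notations}

\paragraph{Interactive decision making.}
We use the framework of \cite{fkqr,dm}. The decision space $\Pi$ and the observation space $O$ are standard Borel, and $R:O\to[0,1]$ is a known reward function. An \emph{instance} $f$ is a probability kernel from $\Pi$ to $O$. In each round the learner picks $\pi_t\in\Pi$, observes a fresh sample $o_t\sim f[\pi_t]$, and earns $R(o_t)$. Write
\[
R_f(\pi)=\E_{o\sim f[\pi]}R(o),\qquad R_f^\star=\sup_\pi R_f(\pi),\qquad \Delta(f,\pi)=R_f^\star-R_f(\pi).
\]
We call $f$ \emph{gapped} if $\Dmin(f)=\inf\{\Delta(f,\pi):\Delta(f,\pi)>0\}$ is positive, where $\inf\emptyset=1$. A gapped instance has at least one optimal decision, and may have infinitely many.

\paragraph{Algorithms and their constants.}
An algorithm $A$ is told the horizon $n$ and may randomize. Its regret and its \emph{constant} on $f$ are
\[
\reg^A_{f,n}=\E_f\sum_{t=1}^n\Delta(f,\pi_t),\qquad c_A(f)=\limsup_{n\to\infty}\frac{\reg^A_{f,n}}{\ln n}\in[0,\infty].
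\]
It is \emph{consistent} on a class $\calF$ if $\reg^A_{f,n}\le n^{o(1)}$ for each $f\in\calF$. It is \emph{uniformly consistent} if $\sup_{f\in\calF}\reg^A_{f,n}\le n^{o(1)}$. Given base algorithms $A_1,\dots,A_J$, we write $c(f)=(c_{A_1}(f),\dots,c_{A_J}(f))$.

\paragraph{Promises.}
A \emph{promise} is a finite nonempty set $P\subset[0,1]^J\setminus\{0\}$. It \emph{holds} at $f$ if, for some $\rho\in P$,
\begin{equation}\label{eq:promise}
\reg^{A_j}_{f,n}\le n^{1-\rho_j}(\ln n)^{O(1)}\qquad\text{for all }j.
\end{equation}
It \emph{holds weakly} if this is true with $n^{o(1)}$ in place of $(\ln n)^{O(1)}$. The vector $\rho$ and all hidden terms may depend on $f$ and are unknown to the learner. Thus $\rho_j=1$ says that $A_j$ is reliable at $f$, and $\rho_j=0$ says nothing about $A_j$.

\section{Main Results}

We first define the price of merging and give a lower bound. We then present an algorithm that matches it.

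\subsection{Complexity Measure and Regret Lower Bound}

For $c\in[0,\infty]^J$, with the convention $0\cdot\infty=0$, let
\begin{equation}\label{eq:lp}
V_P(c)=\min_{\lambda\in\R_+^J}\ \sum_{j}\lambda_jc_j\qquad\text{s.t.}\quad\sum_j\lambda_j\rho_j\ge1\quad\forall\rho\in P.
\end{equation}
This has the form of the Graves--Lai program \cite{gl,dm}. Algorithms take the place of decisions, regret constants take the place of gaps, and exponents take the place of KL divergences. Let $L_P$ be the finite set of vertices of the feasible polyhedron. The minimum is attained on $L_P$: when it is finite, it is the minimum of a nonnegative linear function on the face where $\lambda_j=0$ for all $j$ with $c_j=\infty$.

Three cases are worth recording.
\begin{itemize}
\item \emph{All bases are reliable.} For $P=\{(1,\dots,1)\}$ we have $V_P(c)=\min_jc_j$.
\item \emph{One base has regret $O(n^\alpha)$ with $\alpha<1$.} For $P=\{1-\alpha\}$ we have $V_P(c)=c/(1-\alpha)$. This factor appears in \cite[Section 2]{dm} as a comparison of lower bounds. Here it is the cost of turning the algorithm into a consistent one.
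\item \emph{At most $b<J$ bases fail.} For example, the bases could be linear bandit algorithms for $J$ feature maps, at most $b$ of which are misspecified. Then $P$ consists of the binary vectors with $b$ zeros. If $c_1\le\dots\le c_J$, then
\[
V_P(c)=\min_{b<m\le J}\frac{c_1+\dots+c_m}{m-b}.
\]
Indeed, we may take $\lambda$ nonincreasing and write it as $\sum_ma_m\mathbf 1_{\{1,\dots,m\}}$ with $a_m\ge0$. The constraints then reduce to $\sum_{m>b}a_m(m-b)\ge1$.
\end{itemize}

The value $V_P$ cannot be improved, even by an algorithm that knows the model class.

\begin{theorem}\label{thm:lower}
For every promise $P$ and every $c\in(0,\infty)^J$, there are a finite class $\calF$ with $J+2$ decisions, base algorithms $A_1,\dots,A_J$, and an instance $f\in\calF$ with the following properties. The promise holds at every instance of $\calF$, we have $c(f)=c$, and every algorithm $M$ that is consistent on $\calF$ satisfies
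\[
\liminf_{n\to\infty}\frac{\reg^M_{f,n}}{\ln n}\ge V_P(c).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\subsection{An Optimal Merging Algorithm}

\begin{theorem}\label{thm:upper}
Let $A_1,\dots,A_J$ be arbitrary algorithms and let $P$ be a promise. Let $M$ be Algorithm~\ref{alg:main} with $L=L_P$.
\begin{enumerate}[label=(\alph*)]
\item Take $\epsilon=(\ln k)^{-1/2}$. On every gapped instance $f$ at which $P$ holds, $\reg^M_{f,n}=O(\ln^2n)$ and
\[
c_M(f)\le V_P(c(f)).
\]
\item Take a fixed $\epsilon\in(0,1]$. On every gapped instance $f$ at which $P$ holds weakly, $\reg^M_{f,n}=O(\ln^2n)$ and $c_M(f)\le(1+\epsilon)V_P(c(f))$.
\end{enumerate}
\end{theorem}

The algorithm uses two subroutines, both with an integer parameter $k\ge3$. Put $T=\lceil\sqrt k\rceil$.

A \emph{run} of $A_j$ starts a fresh copy of $A_j$ with horizon $k$ and follows it for $k$ rounds. The \emph{nominee} of the run is the decision played in a uniformly random one of these rounds.

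The \emph{knockout} takes a list of $s$ decisions and returns a winner. If $s=1$, the only entry wins. Otherwise it splits the list into parts of sizes $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$ and finds their winners recursively. It plays each of these two decisions $sT$ times and returns the one with the larger average reward, taking the first in case of a tie.

\begin{algorithm}[t]
\caption{Knockout-to-Commit (\alg)}\label{alg:main}
\begin{algorithmic}[1]
\State Parameters: horizon $n$, base algorithms $A_1,\dots,A_J$, finite set $L\subset\R_+^J\setminus\{0\}$, slack $\epsilon\in(0,1]$.
\State Set $k=\lfloor(\ln n)^{1/8}\rfloor$. If $k<3$, follow $A_1$. Otherwise do the following, stopping after $n$ rounds.
\Statex \textbf{Step 1: Pricing.}
\State Make $k^3$ runs of each $A_j$. Let $\hat v_j$ be the average total reward of these runs.
\State Play each of the $Jk^3$ nominees $k^3$ times. Let $\hat R$ be the largest of their average rewards.
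\State Set $\hat r_j=k\hat R-\hat v_j$ and choose $\hat\lambda\in\arg\min_{\lambda\in L}\ip{\lambda}{\hat r}$.
\Statex \textbf{Step 2: Nomination.}
\State Make $m_j=\lceil(1+\epsilon)\hat\lambda_j\ln n/\ln k\rceil$ new runs of each $A_j$.
\Statex \textbf{Step 3: Knockout.}
\State Apply the knockout to the nominees of Step 2. Play the winner in all remaining rounds.
\end{algorithmic}
\end{algorithm}

The algorithm passes observations to the bases and itself uses only the rewards. It never enumerates $\Pi$, and it needs neither the gap nor the constants $c(f)$.

The factor $1+\epsilon$ in part (b) is necessary, already for two consistent algorithms and two decisions.

\begin{proposition}\label{prop:eps}
There are a class $\calF$ with two decisions, and algorithms $A_1,A_2$ consistent on $\calF$, such that no algorithm $M$ satisfies $c_M(f)\le\min\{c_{A_1}(f),c_{A_2}(f)\}$ for all $f\in\calF$.
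\end{proposition}
The proof is in Appendix~\ref{app:eps}.

\section{Proof Sketches of the Main Results}

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

We build a problem in which each base algorithm uses its own costly probe. Under $f$ the probes are silent. For each $\rho\in P$ there is an alternative instance with a different optimal decision, under which probe $j$ raises alarms at a rate proportional to $\rho_j/c_j$. Spending regret $\lambda_jc_j\ln n$ on probe $j$ then yields $\lambda_j\rho_j\ln n$ units of KL divergence against this alternative. Consistency requires about $\ln n$ units against each alternative, which is the constraint in \eqref{eq:lp}.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}\label{sec:sketch}

Fix a gapped instance $f$ and a number $0<\Delta\le\Dmin(f)$. Put $r_j=\reg^{A_j}_{f,k}$. The nominee of a run of $A_j$ has expected gap $r_j/k$. By Markov's inequality, it is suboptimal with probability at most
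\begin{equation}\label{eq:q}
q_j=\min\Bigl\{1,\frac{r_j+1}{k\Delta}\Bigr\},\qquad\text{and}\qquad q_j\ge\frac1k.
\end{equation}

\paragraph{Step 1: Pricing.}
Since $k$ is so small, $o(\ln n)$ rounds suffice to learn each $r_j$ up to an additive constant.

\begin{lemma}\label{lem:price}
If $J\le k$ and $\min_jq_j\le1/2$, then $\E\max_j|\hat r_j-r_j|\le3$.
\end{lemma}

No high-confidence estimate is needed here. Every $\lambda\in L_P$ is feasible in \eqref{eq:lp}, so a pricing error can make Step 2 more expensive but cannot make the final commitment unsafe.

\paragraph{Step 2: Nomination.}
The promise gives $q_j\le k^{-\rho_j+o(1)}$. Hence all nominees are suboptimal with probability at most
\[
\prod_jq_j^{m_j}\le n^{-(1+\epsilon)\ip{\hat\lambda}{\rho}+o(1)}.
\]
The regret of this step is $\sum_jm_jr_j$, which is at most about $(1+\epsilon)V_P(c(f))\ln n$.

\paragraph{Step 3: Knockout.}
It remains to extract an optimal nominee from the list at negligible cost. This is possible because a match between two optimal decisions incurs no regret, however long it is.

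\begin{lemma}\label{lem:ko}
Suppose $T\Delta^2\ge\ln k$. Apply the knockout to independent random decisions $z_1,\dots,z_m$, where $z_i$ is suboptimal with probability at most $p_i$ and $p_i\ge1/k$.
\begin{enumerate}[label=(\alph*)]
\item The winner is suboptimal with probability at most $\frac12\prod_i(2p_i)$.
\item The expected regret of the knockout is at most $6T\lceil\log_2m\rceil\sum_ip_i$.
\item If all $p_i\le1/4$, this expected regret is at most $6T\sum_ip_i$.
\end{enumerate}
\end{lemma}

By \eqref{eq:q} and $T\approx\sqrt k$, the knockout adds only a lower-order term. The three steps combine into the following finite-time bound, from which Theorem~\ref{thm:upper} follows. All proofs are in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:finite}
Let $H=\max_{\lambda\in L}\|\lambda\|_1$. Let $\rho\in[0,1]^J$ satisfy $\ip\lambda\rho\ge1$ for all $\lambda\in L$. Suppose that $k\ge\max\{3,2^J\}$, that $T\Delta^2\ge\ln k$, and that for some $\eta\ge0$,
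\begin{equation}\label{eq:hyp}
2H\eta\le\epsilon\le1\qquad\text{and}\qquad\frac{2(r_j+1)}{\Delta}\le k^{1-\rho_j+\eta}\quad\text{for all }j.
\end{equation}
Then, with $\xi=6T\lceil\log_2(3H\ln n+J)\rceil/(k\Delta)$,
\begin{equation}\label{eq:finite}
\reg^{\alg}_{f,n}\le(1+\xi)\left[\frac{(1+\epsilon)\ln n}{\ln k}\Bigl(\min_{\lambda\in L}\ip\lambda r+7H\Bigr)+3k^7\right].
\end{equation}
\end{proposition}

\section{Extensions to Infinitely Many Algorithms and to Vanishing Gaps}

\subsection{Existence of Instance-Optimal Algorithms}

Proposition~\ref{prop:finite} allows the number of bases to grow with $n$. We can therefore merge a countable family that competes with all consistent algorithms. Let $d(f,g)=\sup_\pi D_{\rm TV}(f[\pi],g[\pi])$.

\begin{theorem}\label{thm:exist}
Let $\calF$ be a class of gapped instances, on arbitrary decision and observation spaces.
\begin{enumerate}[label=(\alph*)]
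\item Suppose $\calF$ is countable and admits a consistent algorithm. Then there is a consistent $M$ such that $c_M(f)\le c_A(f)$ for every $f\in\calF$ and every consistent $A$.
\item Suppose $(\calF,d)$ is separable, $\inf_{f\in\calF}\Dmin(f)>0$, and $\calF$ admits a uniformly consistent algorithm. Then there is a uniformly consistent $M$ such that, for every $f\in\calF$ and every uniformly consistent $A$,
\[
\limsup_{n\to\infty}\frac{\reg^M_{f,n}}{\ln n}\le\liminf_{n\to\infty}\frac{\reg^A_{f,n}}{\ln n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exist}. Part (a) extends the existence statement for finite classes in \cite[Theorem 3.3]{dm} to countable classes, infinitely many decisions and ties.

In part (b), suppose that $\Pi$ is finite and that all observation laws have densities with respect to one $\sigma$-finite measure. Then separability is automatic and UCB \cite{ucb} is uniformly consistent, so the common gap is the only assumption. None of the R\'enyi, covering or density conditions of \cite{dm} is needed. In exchange, the competitors in part (b) must be uniformly consistent.

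\subsection{Instances Without a Gap}

Without a gap, logarithmic regret can still be preserved, but with the \emph{largest} finite constant in place of the smallest.

\begin{proposition}\label{prop:order}
For any $A_1,\dots,A_J$ there is an algorithm $M$, using them as black boxes, with the following property. Let $f$ be any instance on which all bases have polylogarithmic regret and at least one has a finite constant. Then $c_M(f)\le\max\{c_{A_j}(f):c_{A_j}(f)<\infty\}$.
\end{proposition}

To see that Theorem~\ref{thm:upper} fails, consider the following \emph{threshold problem} on $\Pi=[0,1]$. A \emph{profile} is a continuous function $h:[-1,1]\to[0,1/4]$ whose only zero is $0$. For $\theta\in[0,1]$, the instance $f_{\theta,h}$ answers a decision $z$ with a Bernoulli reward of mean $1/2-h(z-\theta)$. It also shows an independent uniform point $U\in[0,1]$ and the label $\mathbf 1\{U\le\theta\}$. The unique optimal decision is $\theta$.

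There are two natural algorithms. Algorithm $A_-$ plays the largest point $U\le\theta$ seen so far, or $0$ if there is none. Algorithm $A_+$ plays the smallest point $U>\theta$ seen so far, or $1$ if there is none.

\begin{theorem}\label{thm:nogap}
Consider the threshold problem with bases $A_-$ and $A_+$.
\begin{enumerate}[label=(\alph*)]
\item On the class of instances with Lipschitz profiles, both bases have regret $O(\ln n)$. Yet for every algorithm $M$ and every nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, some $f$ in this class has
\[
c_M(f)>\Phi\bigl(\min\{c_{A_-}(f),c_{A_+}(f)\}\bigr).
\]
\item There is a class on which the promise $P=\{(1,0),(0,1)\}$ holds everywhere, and on which every consistent $M$ has $c_M(f)=\infty$ at some $f$ with $V_P(c(f))\le2$.
\end{enumerate}
\end{theorem}

In particular, no algorithm on the class in part (a) is instance-optimal, even up to a constant factor. The proofs are in Appendix~\ref{app:nogap}.

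\section{Conclusion}

On gapped instances, black-box algorithms can be merged at a price given exactly by the program \eqref{eq:lp}. Without a gap, their specialties can be incompatible. Two questions remain.
\begin{enumerate}
\item The lower-order terms in \eqref{eq:finite} are negligible only for extremely large $n$. What is the smallest additive overhead with which $V_P$ can be attained?
\item \alg\ does not inherit worst-case guarantees. If every base also has minimax regret $O(\sqrt n)$, can a merged algorithm keep both this bound and the smallest constant?
\end{enumerate}

\appendix

\section{Proofs for the Merging Algorithm}\label{app:upper}

Gaps are nonnegative. To bound the regret, we may therefore let every step run to completion and charge $n$ further rounds for the commitment.

\subsection{Proof of Lemma~\ref{lem:price}}

Suppose each of $X_1,\dots,X_N$ is an average of $s$ independent $[0,1]$-valued variables. Hoeffding's lemma and the sub-Gaussian maximal inequality give
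\[
\E\max_i|X_i-\E X_i|\le\sqrt{\ln(2N)/(2s)}.
\]
For $s=k^3$ and $N\le k^4$ this is at most $1/k$, since $\ln(2k^4)\le2k$.

Put $v_j=kR_f^\star-r_j$. Applying the bound to the variables $\hat v_j/k$ gives $\E\max_j|\hat v_j-v_j|\le1$. Let $R'$ be the largest true mean reward among the nominees of Step 1. Applying the bound conditionally on these nominees gives $\E|\hat R-R'|\le1/k$. Finally, $R'=R_f^\star$ unless all nominees are suboptimal, which has probability at most $2^{-k^3}\le1/k$. The lemma follows from
\[
|\hat r_j-r_j|\le|\hat v_j-v_j|+k|\hat R-R'|+k|R'-R_f^\star|.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:ko}}

Identify each node $v$ of the recursion tree with its set of leaves. Let $s_v=|v|$, and let $e_v$ be the probability that the winner at $v$ is suboptimal.

Let $u,u'$ be the children of $v$. Their winners are independent, since they depend on disjoint sets of entries and matches. If exactly one of them is optimal, Hoeffding's inequality for the $2s_vT$ rewards of the match shows that the other wins with probability at most $\exp(-s_vT\Delta^2)\le k^{-s_v}$. Hence
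\begin{equation}\label{eq:rec}
e_v\le e_ue_{u'}+k^{-s_v}.
\end{equation}

\paragraph{Item (a).}
We show by induction that $e_v\le\frac12\prod_{i\in v}(2p_i)$ at every node. This holds at the leaves. If $s_v\ge2$, then $k^{-s_v}\le\prod_{i\in v}p_i\le\frac14\prod_{i\in v}(2p_i)$. By the induction hypothesis $e_ue_{u'}$ obeys the same bound, so \eqref{eq:rec} gives the claim.

\paragraph{Item (b).}
The winner at a non-root node $u$ is played $s_vT\le3s_uT$ times in the match at its parent $v$. Gaps are at most $1$, so the expected regret is at most
\begin{equation}\label{eq:cost}
3T\sum_{u\ne\text{root}}s_ue_u=3T\sum_{i=1}^m\ \sum_{u\ne\text{root},\,u\ni i}e_u.
\end{equation}
Node sizes increase strictly along the path from leaf $i$ to the root. Applying \eqref{eq:rec} along this path, with the sibling's error probability bounded by $1$, gives $e_u\le p_i+\sum_{s\ge2}k^{-s}\le2p_i$ whenever $i\in u$. The inner sum in \eqref{eq:cost} has at most $\lceil\log_2m\rceil$ terms, which proves (b).

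\paragraph{Item (c).}
If all $p_i\le1/4$, the bound in item (a) gives $e_u\le2^{1-s_u}p_i$ for $i\in u$. The inner sum in \eqref{eq:cost} is then at most $p_i\sum_{s\ge1}2^{1-s}=2p_i$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

By \eqref{eq:q} and \eqref{eq:hyp}, $2q_j\le k^{\eta-\rho_j}$ for all $j$. Every $\lambda\in L$ satisfies
\begin{equation}\label{eq:margin}
\sum_j\lambda_j(\eta-\rho_j)\le H\eta-1\le-(1-\epsilon/2)<0.
\end{equation}
In particular $\eta<\rho_j$ for some $j$, so $\min_jq_j\le1/2$ and Lemma~\ref{lem:price} applies.

\paragraph{Step 1.}
This step takes $J(k^4+k^6)\le k^7$ rounds, because $J\le k-1$. By the choice of $\hat\lambda$,
\begin{equation}\label{eq:select}
\E\ip{\hat\lambda}{r}\le\min_{\lambda\in L}\ip\lambda r+2H\,\E\max_j|\hat r_j-r_j|\le\min_{\lambda\in L}\ip\lambda r+6H.
\end{equation}

\paragraph{Step 2 and the knockout.}
Condition on Step 1. The nominees of Step 2 are then independent, and their number is at most $2H\ln n/\ln k+J\le3H\ln n+J$. The runs have expected regret $\sum_jm_jr_j$. By Lemma~\ref{lem:ko}(b) and \eqref{eq:q}, the knockout has expected regret at most $\xi\sum_jm_j(r_j+1)$. Since $r_j\le k$, the sum of the two is at most
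\begin{equation}\label{eq:middle}
(1+\xi)\sum_jm_j(r_j+1)\le(1+\xi)\left[\frac{(1+\epsilon)\ln n}{\ln k}\bigl(\ip{\hat\lambda}r+H\bigr)+J(k+1)\right].
\end{equation}

\paragraph{Commitment.}
Let $x_j=(1+\epsilon)\hat\lambda_j\ln n/\ln k$. Then $0\le m_j-x_j<1$ and $2q_j\le2$. By Lemma~\ref{lem:ko}(a) and \eqref{eq:margin}, the winner is suboptimal with conditional probability at most
\[
2^J\prod_j(2q_j)^{x_j}\le k\,n^{-(1+\epsilon)(1-\epsilon/2)}\le k/n,
\]
where the last step uses $\epsilon\le1$. The commitment therefore has expected regret at most $k$.

Now take expectations in \eqref{eq:middle}, apply \eqref{eq:select}, and use $k^7+J(k+1)+k\le3k^7$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $\Delta=\Dmin(f)$, and let $\rho\in P$ be the vector given by the promise. As $n\to\infty$ we have $k\to\infty$. The second condition in \eqref{eq:hyp} holds with $\eta=O(\ln\ln k/\ln k)$ in case (a), and with $\eta=o(1)$ in case (b). In both cases $2H\eta\le\epsilon$ for large $n$, so Proposition~\ref{prop:finite} applies.

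We have $\xi=O(\ln k/\sqrt k)$ and $k^7=o(\ln n)$. Since $r_j\le k$, the bound \eqref{eq:finite} is $O(\ln^2n)$. For each $\lambda\in L_P$ we also have $\limsup_k\ip\lambda r/\ln k\le\ip\lambda{c(f)}$. Dividing \eqref{eq:finite} by $\ln n$ and minimizing over $L_P$ proves both claims. \qed

\section{Proofs of the Lower Bounds}

Here and in Appendix~\ref{app:nogap} we use the following standard facts; see \cite[Chapters 14 and 15]{ls}. Let $\Pr_f$ and $\Pr_g$ be the laws of the history of one algorithm at horizon $n$, and let $K=\KL(\Pr_f\|\Pr_g)$. The chain rule gives $K=\E_f\sum_t\KL(f[\pi_t]\|g[\pi_t])$. Pinsker's inequality bounds the total variation distance by $\sqrt{K/2}$. For every event $E$, the Bretagnolle--Huber and data processing inequalities give, respectively,
\begin{equation}\label{eq:bh}
\Pr\nolimits_f(E)+\Pr\nolimits_g(E^c)\ge\tfrac12e^{-K},\qquad
\Pr\nolimits_f(E)\ln\frac1{\Pr_g(E)}\le K+\ln2.
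\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\kappa(\gamma)$ be the KL divergence between Bernoulli laws with means $1/2-\gamma$ and $1/2+\gamma$. Since $\kappa(\gamma)=O(\gamma^2)$, we can fix $\gamma\in(0,1/4]$ with $\gamma/\kappa(\gamma)\ge V_P(c)$.

\paragraph{The class.}
The decisions are $0,1,\dots,J$ and $*$, and $\calF=\{f\}\cup\{g_\rho:\rho\in P\}$.
\begin{itemize}
\item Decision $0$ always pays $1/2$.
\item Decision $*$ pays a Bernoulli reward, with mean $1/2-\gamma$ under $f$ and $1/2+\gamma$ under every $g_\rho$.
\item Decision $j\in\{1,\dots,J\}$ pays $0$ and shows a bit. Under $f$ the bit is always $0$. Under $g_\rho$ it is $0$ with probability $\exp(-\rho_j/(2c_j))$.
\end{itemize}

\paragraph{The bases.}
Algorithm $A_j$ plays decision $j$ for $\lceil2c_j\ln n\rceil$ rounds. It then commits to $*$ if it has seen the bit $1$, and to $0$ otherwise. Thus $c_{A_j}(f)=c_j$, and the regret of $A_j$ on $g_\rho$ is at most $\lceil2c_j\ln n\rceil+n^{1-\rho_j}$. So the promise holds throughout $\calF$.

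\paragraph{The bound.}
Let $M$ be consistent, and let $N_\pi$ be its expected number of plays of $\pi$ under $f$. Put
\[
\lambda_j=\frac{N_j}{2c_j\ln n},\qquad y=\frac{N_*\kappa(\gamma)}{\ln n}.
\]
For the pair $f,g_\rho$ the chain rule gives $K=(\ip\lambda\rho+y)\ln n$. Apply the first inequality in \eqref{eq:bh} to the event that decision $0$ is played at most $n/2$ times. This gives
\[
n^{o(1)}\ge\reg^M_{f,n}+\reg^M_{g_\rho,n}\ge\frac{\gamma n}{4}e^{-K}.
\]
Since $P$ is finite, $\min_{\rho\in P}\ip\lambda\rho\ge1-y-o(1)$. Rescaling $\lambda$ in \eqref{eq:lp} gives $\ip\lambda c\ge(1-y-o(1))V_P(c)$; this is trivial if the right side is not positive. Therefore
\[
\frac{\reg^M_{f,n}}{\ln n}=\ip\lambda c+\frac{\gamma}{\kappa(\gamma)}\,y\ge(1-o(1))V_P(c).\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:eps}}\label{app:eps}

\paragraph{The class.}
Let $x=(x_i)_{i\ge1}$ be a sequence with values in $\{1/2,1/3,\dots\}$. Decision $0$ always pays $1/2$. Decision $1$ pays $0$ under $f_x$, and a Bernoulli reward of mean $3/4$ under $g_x$. Under both instances, every round also shows an independent pair $(I,x_I)$, where $\Pr(I=i)=2^{-i}$. The class contains $f_x$ for every $x$, and $g_x$ for every $x$ that tends to $0$.

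\paragraph{The bases.}
A \emph{test of length $m$} plays decision $1$ for $m$ rounds. It then commits to $1$ if it has seen a positive reward, and to $0$ otherwise. Its regret is $m/2$ on $f_x$ and at most $n4^{-m}$ on $g_x$.

Algorithm $A_1$ is the test of length $\lceil\log_4n\rceil$. It is consistent, and $c_{A_1}(g_x)=0$.

Algorithm $A_2$ first plays decision $0$ for $\lceil\ln^2n\rceil$ rounds. If $I^*$ is the largest index seen, it then runs the test of length $\lceil(1-x_{I^*})\log_4n\rceil$. For each fixed $i$ we have $\Pr(I^*\le i)=o(1/n)$. Hence its regret on $g_x$ is at most $\lceil\ln^2n\rceil+\E\,n^{x_{I^*}}\le n^{o(1)}$, and $A_2$ is consistent. If $x$ is eventually equal to $1/s$, then $c_{A_2}(f_x)=(1-1/s)/(2\ln4)$.

\paragraph{Diagonalization.}
Suppose $c_M(f_x)\le c_{A_2}(f_x)$ for all $x$. We construct $x\to0$ with $c_M(g_x)=\infty$, in stages $s=2,3,\dots$, starting from the empty prefix.

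At stage $s$, let $x^{(s)}$ be the current prefix followed by $1/s$ forever. Let $N$ be the number of plays of decision $1$ by $M$ at horizon $n$. Under $f_{x^{(s)}}$ we have $\E N\le(1-1/s+o(1))\log_4n$. By Markov's inequality, for all large $n$ the event
\[
E_s=\bigl\{N\le(1-\tfrac1{2s})\log_4n\bigr\}
\]
has probability at least $1/(2s)$. Choose such a horizon $n_s$, larger than the earlier ones, with $n_s^{1/(2s)}\ge s^2\ln n_s$. Then lengthen the prefix along $x^{(s)}$ to a length $l_s$ with $n_s2^{-l_s}\le1/(4s)$.

The resulting sequence $x$ tends to $0$. The instances $f_x$ and $f_{x^{(s)}}$ can be coupled to agree until an index above $l_s$ appears. So $\Pr_{f_x}(E_s)\ge1/(4s)$ at horizon $n_s$. By a change of measure,
\[
\Pr\nolimits_{g_x}(E_s)\ge\E_{f_x}\bigl[4^{-N}\mathbf 1_{E_s}\bigr]\ge\frac{n_s^{-1+1/(2s)}}{4s}.
\]
On $E_s$, decision $0$ is played at least $n_s/2$ times, and its gap under $g_x$ is $1/4$. Thus $\reg^M_{g_x,n_s}\ge s\ln n_s/32$ for every $s$. Hence $c_M(g_x)=\infty$, while $c_{A_1}(g_x)=0$. \qed

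\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

In both parts we construct a sequence of algorithms $A_1,A_2,\dots$. We let $M$ be \alg\ applied to the first $J(k)$ of them, where $J(k)\to\infty$ and $2^{J(k)}\le k$. We take $L$ to be the set of unit vectors and $\rho=(1,\dots,1)$, so that $H=1$. If $\epsilon\to0$ and \eqref{eq:hyp} holds at $f$ for all large $k$, then \eqref{eq:finite} gives
\begin{equation}\label{eq:countable}
\reg^M_{f,n}=O(\ln^2n)\qquad\text{and}\qquad c_M(f)\le\inf_jc_{A_j}(f).
\end{equation}

\paragraph{Part (a).}
Write $\calF=\{f_1,f_2,\dots\}$, repeating instances if it is finite. Choose consistent algorithms $A_1,A_2,\dots$ such that, for each $i$, $\inf_jc_{A_j}(f_i)$ equals the infimum of $c_A(f_i)$ over all consistent $A$. For each fixed $J$,
\[
\eta_J(k)=\max_{i,j\le J}\frac{1}{\ln k}\ln\frac{2(\reg^{A_j}_{f_i,k}+1)}{\Dmin(f_i)}\longrightarrow0\qquad\text{as }k\to\infty.
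\]
Let $J(k)$ grow so slowly that $2\eta_{J(k)}(k)\le1/J(k)$ for all large $k$, and take $\epsilon=1/J(k)$. Then \eqref{eq:hyp} holds at each $f_i$ for all large $k$, and \eqref{eq:countable} proves the claim.

\paragraph{Part (b).}
Let $\Delta=\inf_{f\in\calF}\Dmin(f)$. A \emph{block} is a pair $B=(A,l)$ of an algorithm and a horizon $l\ge3$ such that
\[
\lceil\sqrt l\rceil\Delta^2\ge\ln l\qquad\text{and}\qquad q_B:=\sup_{f\in\calF}\frac{\reg^A_{f,l}+1}{l\Delta}\le\frac14.
\]
Define an algorithm $A^B$ as follows. At horizon $n\ge2$ it makes $\lceil\ln n/\ln(1/(2q_B))\rceil$ runs of $A$, applies the knockout to the nominees, and commits to the winner. Both subroutines use the fixed parameter $l$. Apply Lemma~\ref{lem:ko}(a) and (c) with $p_i=(\reg^A_{f,l}+1)/(l\Delta)$. For all $f\in\calF$ we get
\begin{equation}\label{eq:block}
\reg^{A^B}_{f,n}\le u_B(f)\ln n+C_B,\qquad u_B(f)=\Bigl(1+\frac{6\lceil\sqrt l\rceil}{l\Delta}\Bigr)\frac{\reg^A_{f,l}+1}{\ln(1/(2q_B))},
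\end{equation}
where $C_B$ depends on neither $f$ nor $n$.

Let $u=\inf_Bu_B$. If $A$ is uniformly consistent, then $B=(A,l)$ is a block for all large $l$, and $\ln(1/(2q_B))=(1-o(1))\ln l$. Hence blocks exist, and
\begin{equation}\label{eq:u}
u(f)\le\liminf_{l\to\infty}\frac{\reg^A_{f,l}}{\ln l}.
\end{equation}

Each $u_B$ is bounded. It is also continuous on $(\calF,d)$, because $|R_f^\star-R_g^\star|\le d(f,g)$ and the laws of $l$-round histories are within $l\,d(f,g)$ in total variation. For each rational $a$, the set $\{u<a\}$ is the union of the open sets $\{u_B<a\}$. By separability, countably many of these sets have the same union. Therefore $u=\inf_ju_{B_j}$ for some sequence of blocks $B_1,B_2,\dots$. Put $A_j=A^{B_j}$.

By \eqref{eq:block}, we can let $J(k)$ grow so slowly that $\sup_f\reg^{A_j}_{f,k}\le\ln^2k$ for all $j\le J(k)$ and all large $k$. Take $\epsilon=(\ln k)^{-1/2}$. For large $k$, condition \eqref{eq:hyp} then holds simultaneously on $\calF$, with $\eta=O(\ln\ln k/\ln k)$. So the first bound in \eqref{eq:countable} is uniform in $f$, and the second gives $c_M\le u$. Together with \eqref{eq:u}, this proves the claim. \qed

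\section{Proofs for Instances Without a Gap}\label{app:nogap}

\subsection{Proof of Proposition~\ref{prop:order}}

Let $v_{j,l}$ be the expected total reward of $A_j$ at horizon $l$, and define
\[
D_j(k)=\max_{2\le l\le k}\ \max_{i\le J}\frac{v_{i,l}-v_{j,l}}{\ln l}.
\]
The numerator equals $\reg^{A_j}_{f,l}-\reg^{A_i}_{f,l}$, and some base has a finite constant. Hence $D_j(k)$ is bounded if $c_{A_j}(f)<\infty$, and increases to infinity otherwise.

With $k=\lfloor(\ln n)^{1/8}\rfloor$, the algorithm $M$ estimates each $v_{j,l}$ with $l\le k$ from $k^5$ independent copies. This takes at most $Jk^7=o(\ln n)$ rounds. It then follows the base with the smallest plug-in estimate of $D_j(k)$, started with horizon $n$.

By Hoeffding's inequality, all the $v_{j,l}$ are estimated within $1$, except with probability $2Jke^{-2k^3}$. This probability is smaller than every negative power of $\ln n$, so the exceptional event contributes $o(1)$ regret. Outside this event each $D_j(k)$ is estimated within $3$. For large $n$ the chosen base then has a finite constant. \qed

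\subsection{Proof of Theorem~\ref{thm:nogap}}

\paragraph{The bases.}
Let $D_t$ be the distance from $\theta$ to the decision of $A_\pm$ in round $t$. Then $\Pr(D_t>x)\le(1-x)^{t-1}$ for $0<x\le1$. Thus $\E D_t\le1/t$ and $\sum_t\Pr(D_t>x)\le1/x$. Consequently,
\begin{equation}\label{eq:slope}
\text{if }h(\pm x)\le\beta x\text{ for all small }x>0,\text{ then }c_{A_\pm}(f_{\theta,h})\le\beta.
\end{equation}
This proves the first sentence of part (a).

\paragraph{A localization bound.}
We will use that the KL divergence between Bernoulli laws with means $p,q\in[1/4,1/2]$ is at most
\begin{equation}\label{eq:bern}
\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2.
\end{equation}
Fix an algorithm $M$. At horizon $n$, let $z_t$ be its decisions and put $d_t=z_t-\theta$. For a condition $C$ on the round, define
\[
W_n[C]=\frac1{\ln n}\sum_{n^{3/4}\le t\le n}\frac1t\,\mathbf 1\{C\text{ holds in round }t\}.
\]
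The total weight of all rounds tends to $1/4$. In particular these variables are uniformly bounded, so Fatou's lemma applies to them in both directions. Let $W_n^0=W_n[\,|d_t|<1/(8t)\,]$.

\begin{lemma}\label{lem:near}
For every Lipschitz profile $h$, $\ \limsup_n\int_0^1\E_{f_{\theta,h}}W_n^0\,d\theta\le1/8$.
\end{lemma}
\begin{proof}
Let $G=\lceil n^{2/3}\rceil$. Modify the environment so that the rewards use $\lfloor G\theta\rfloor/G$ in place of $\theta$, while the labels still use $\theta$. Mean rewards change by $O(1/G)$. By \eqref{eq:bern}, the KL divergence between the two laws of the history is $O(n/G^2)=o(1)$, uniformly in $\theta$. So it suffices to treat the modified environment.

Fix the random seed of $M$, the points $U_1,U_2,\dots$, and independent uniform variables that generate the Bernoulli rewards. Then $z_t$ depends on $\theta$ only through $\lfloor G\theta\rfloor$ and the first $t-1$ labels. Up to endpoints, it is constant on each of at most $G+t$ intervals that cover $[0,1]$. Hence $\{\theta:|z_t-\theta|<1/(8t)\}$ has measure at most $(G+t)/(4t)$. For large $n$ and $t\ge n^{3/4}$ this is at most $1/2$. Summing with the weights proves the lemma.
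\end{proof}

\paragraph{Part (a).}
Suppose that $c_M\le\Phi(\min\{c_{A_-},c_{A_+}\})$ on the whole class. Put $a=128\Phi(1)+1$ and $b=160\Phi(a)+1$.

For $n\ge2$, let $\psi_n$ be the continuous function that equals $bx$ on $[n^{-2},n^{-2/3}]$, vanishes outside $[n^{-2}/2,\,2n^{-2/3}]$, and is linear on the two remaining intervals. It is $2b$-Lipschitz and at most $bn^{-2/3}$. For $S\subseteq\{2,3,\dots\}$ define the Lipschitz profile
\[
h_S(x)=\begin{cases}\min\{1/4,\ a|x|\},&x\le0,\\ \min\{1/4,\ x+\sup_{n\in S}\psi_n(x)\},&x\ge0,\end{cases}
\]
where $\sup\emptyset=0$. Write $f_{\theta,S}$ for the corresponding instance. By \eqref{eq:slope} and our assumption,
\begin{equation}\label{eq:two}
c_M(f_{\theta,S})\le\Phi(1)\quad\text{for finite }S,\qquad c_M(f_{\theta,S})\le\Phi(a)\quad\text{for every }S.
\end{equation}

Split the rounds not counted by $W_n^0$ between
\[
W_n^{\rm in}=W_n\bigl[1/(8t)\le d_t\le n^{-2/3}\bigr],\qquad W_n^{\rm out}=W_n\bigl[d_t\le-1/(8t)\text{ or }d_t>n^{-2/3}\bigr].
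\]
Let $n$ be large. A round counted by $W_n^{\rm out}$ has gap at least $a/(8t)$; on the right of $\theta$ this follows from $n^{-2/3}\ge n^{1/12}/t$. If $n\in S$, a round counted by $W_n^{\rm in}$ has gap at least $b/(8t)$. So on $f=f_{\theta,S}$,
\begin{equation}\label{eq:weights}
\frac{\reg^M_{f,n}}{\ln n}\ge\frac a8\,\E W_n^{\rm out},\qquad\text{and}\qquad\frac{\reg^M_{f,n}}{\ln n}\ge\frac b8\,\E W_n^{\rm in}\quad\text{if }n\in S.
\end{equation}

For finite $S$, \eqref{eq:two}, \eqref{eq:weights} and the reverse Fatou lemma give $\limsup_n\int\E W_n^{\rm out}\,d\theta\le8\Phi(1)/a\le1/16$. With Lemma~\ref{lem:near} this yields
\begin{equation}\label{eq:in}
\liminf_n\int_0^1\E_{f_{\theta,S}}W_n^{\rm in}\,d\theta\ge\frac14-\frac18-\frac1{16}=\frac1{16}.
\end{equation}

Adding to $S$ any set of integers that are at least $n$ changes $h_S$ by at most $bn^{-2/3}$. By \eqref{eq:bern} and Pinsker's inequality, this changes the law of the history at horizon $n$ by $O(bn^{-1/6})$ in total variation. The bound is uniform in $\theta$ and in the added set.

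Now choose $n_1<n_2<\cdots$ inductively. Apply \eqref{eq:in} to $\{n_1,\dots,n_{i-1}\}$, and take $n_i$ so large that the integral at horizon $n_i$ remains at least $1/20$ after any such addition. For $S=\{n_1,n_2,\dots\}$ we obtain $\int\E_{f_{\theta,S}}W_{n_i}^{\rm in}\,d\theta\ge1/20$ for all $i$. By the reverse Fatou lemma, some $\theta$ has $\limsup_i\E_{f_{\theta,S}}W_{n_i}^{\rm in}\ge1/20$. Then \eqref{eq:weights} gives $c_M(f_{\theta,S})\ge b/160>\Phi(a)$, which contradicts \eqref{eq:two}.

\paragraph{Part (b).}
Let $f_\theta$ have the profile $h(x)=\min\{1/4,|x|\}$. For a sign $\sigma$ and $0<\delta\le1/4$, obtain $g_{\theta,\sigma,\delta}$ from $f_\theta$ by raising $h(\sigma x)$ to $\delta^{1/4}x^{3/4}$ for $0\le x\le\delta$. The class consists of all these instances. By \eqref{eq:slope}, $A_{-\sigma}$ has logarithmic regret on $g_{\theta,\sigma,\delta}$, and both bases have constant at most $1$ on $f_\theta$. So the promise holds everywhere, and $V_P(c(f_\theta))\le2$.

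Let $M$ be consistent on this class, and put $W_n^\sigma=W_n[\sigma d_t\ge1/(8t)]$. By Lemma~\ref{lem:near} and Fatou's lemma, some $\theta$ has $\liminf_n\E_{f_\theta}W_n^0\le1/8$. Hence there is a sign $\sigma$ such that $\E_{f_\theta}W_n^\sigma\ge1/20$ for infinitely many $n$. We restrict attention to large horizons of this kind. Since $W_n^\sigma\le1/2$, the event $E=\{W_n^\sigma\ge1/40\}$ has $\Pr_{f_\theta}(E)\ge1/20$.

Suppose that $\reg^M_{f_\theta,n}\le C\ln n$ for all large $n$. Choose $\delta$ with $120\delta C\le1/16$, and let $g=g_{\theta,\sigma,\delta}$. The two instances differ only at decisions $\theta+\sigma x$ with $0<x<\delta$. Such a decision has gap $x$ under $f_\theta$. By \eqref{eq:bern}, its KL divergence is at most $6\delta^{1/2}x^{3/2}\le6\delta x$. The chain rule gives $K\le6\delta C\ln n$, so the second inequality in \eqref{eq:bh} yields
\[
\Pr\nolimits_g(E)\ge2^{-20}n^{-120\delta C}\ge2^{-20}n^{-1/16}.
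\]
Under $g$, a round counted by $W_n^\sigma$ has gap at least $\delta^{1/4}(8t)^{-3/4}\ge\delta^{1/4}n^{3/16}/(8t)$. Therefore $\reg^M_{g,n}$ is at least a positive constant times $n^{1/8}$ for infinitely many $n$. This contradicts consistency, so $c_M(f_\theta)=\infty$. \qed

\end{document}
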